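# On the Best Scale for the Constant Basis Function in Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsitsiklis and Van Roy (2002) argued that discounted TD(0) can match the transient behavior of average reward TD(0) if its constant basis function is suitably scaled. We determine how much more a choice of scale can achieve. The setting is linear approximation along one trajectory of a chain with mixing time $\tau$. Step sizes are nonincreasing and bounded, and the basis functions are bounded, with a fixed and sufficiently large bound on their conditioning. We measure the worst-case number of transitions needed to forget the initial weights. For average reward TD(0), this number is of order $\tau^3$. For discounted TD(0) with any discount factor $\alpha\ge 1-1/\tau$, the scale that matches the two algorithms gives order $\tau^2$, a smaller scale gives order $\tau^{3/2}$, and no scale does better. The fast rate uses a constant step size and leaves a residual error, which we bound in terms of the Bellman residual and the transition noise. The gain comes from a second-order term that the earlier comparison discards.

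**Keywords:** average reward, basis function scaling, lower bounds, mixing time, temporal-difference learning

## 1. Introduction

An average reward problem can be treated by temporal-difference (TD) learning in two ways. One can run average reward TD (Tsitsiklis & Van Roy, 1999), or one can run discounted TD (Sutton, 1988) with a discount factor $\alpha$ near 1 and a constant among the basis functions. Tsitsiklis and Van Roy (2002) compared the two and reached the following conclusions.

(a) As $\alpha\uparrow1$, the limits of the algorithms agree up to an additive constant.

(b) For a particular scale of the constant function, the updates agree as well, apart from a term whose accumulated effect is of second order in the step size.

Conclusion (b) concerns a fixed problem and vanishing step sizes. It does not say what happens when each algorithm is tuned to run as fast as it can. Is matching average reward TD the most that scaling can accomplish? If not, which scale is best, and how large is the gain?

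We answer these questions for TD(0) in a minimax sense. Consider all chains with mixing time at most $\tau$, and basis functions of norm at most 1 whose covariance matrix is at least $I/\kappa$. Let $C$ be the value of the constant basis function, and let $1-\alpha\le 1/\tau$. For large $\tau$ and fixed, sufficiently large $\kappa$, the best admissible step sizes give the following worst-case times to forget the initial weights. Precise definitions are in Section 2.

| Algorithm | Forgetting time |
|---|---|
| Average reward TD(0) | $\Theta(\tau^3)$ |
| Discounted TD(0), matching scale $C^2=1/(1-\alpha)$ | $\Theta(\tau^2)$ |
| Discounted TD(0), $C^2=1/((1-\alpha)\sqrt\tau)$ | $\Theta(\tau^{3/2})$ |
| Discounted TD(0), any $C$ | $\Omega(\tau^{3/2})$ |

Several authors have given the constant direction special treatment. Scaling it is equivalent to the value-based reward centering of Naik et al. (2024), and the limit $\alpha\uparrow 1$ is the differential TD update of Wan, Naik, and Sutton (2021). Kobeissi and Berthier (2026) enlarge the constant basis function to improve the dependence on $1-\alpha$ under independent sampling. Liu and Olshevsky (2021) estimate the mean separately, and obtain bounds in terms of the spectral gap of the additive reversibilization of the chain.

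The finite-time bounds for average reward methods in Zhang, Zhang, and Maguluri (2021) and Tian et al. (2026) have transient terms of the form $\exp(-c\Delta\sum_t\gamma_t)$. Here the $\gamma_t$ are step sizes and, for centered basis functions, $\Delta$ is the smallest eigenvalue of their Dirichlet form. In our class $\Delta$ can be of order $1/(\kappa\tau^2)$, a quadratic gap familiar from lifted chains (Chen, Lovász, & Pak, 1999). With bounded step sizes, no estimate of this form can certify fewer than order $\kappa\tau^2$ steps. To our knowledge, our bound $\kappa\tau^{3/2}$ is the first for TD(0) to pass this barrier uniformly as $\alpha\uparrow1$.

The upper bounds combine an energy identity with persistent excitation, a pattern that is standard in adaptive control (Anderson et al., 1986). Pathwise analysis of TD goes back to Schapire and Warmuth (1996), who modified the step size to compensate for the inner product of successive feature vectors. That inner product drives our main lower bound. Second-order effects of Markov sampling on the stationary bias are studied by Huo, Chen, and Xie (2022).

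Section 2 defines the algorithms and states the main result. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2. The algorithms and their forgetting times

Let $x_0,x_1,\ldots$ be a finite, irreducible, aperiodic Markov chain with transition matrix $P$, invariant distribution $\pi$, and reward function $g$. The nonconstant basis functions form a vector $\phi(x)\in\Re^K$, and we write $\phi_t=\phi(x_t)$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$, and $A\asymp B$ if the reverse also holds. Throughout, $\epsilon=1-\alpha$.

### 2.1. Discounted TD(0)

The approximation is $\phi(x)'r+Cz$, where the scalar $z$ is the weight of the constant function. Set

$$\mu=(1-\alpha)Cz,\qquad \eta=(1-\alpha)C^2 .$$

Since $z_{t+1}=z_t+\gamma_td_tC$, the algorithm takes the form

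$$
\begin{aligned}
d_t&=g(x_t)-\mu_t+(\alpha\phi_{t+1}-\phi_t)'r_t,\\
r_{t+1}&=r_t+\gamma_td_t\phi_t,\qquad \mu_{t+1}=\mu_t+\eta\gamma_td_t .
\end{aligned}\tag{1}
$$

This recursion also makes sense for $\alpha=1$ and for $\eta=0$.

The scale that gives $\mu_t$ the same step size as $r_t$ is $\eta=1$. Up to a correction that vanishes as $\alpha\uparrow1$, this is the choice of Tsitsiklis and Van Roy (2002, Section 4). Their formula for $C$ should be read as a formula for $C^2$, because $C$ multiplies both the weight and its increment.

### 2.2. Average reward TD(0)

Here $d_t$ and $r_t$ are as in (1) with $\alpha=1$, while $\mu_t$ is a running average of the rewards. We only use the fact that $\mu_t$ does not depend on the weights, so its own step sizes are arbitrary.

### 2.3. Forgetting times

Let $\mathcal M(\tau,\kappa)$ be the class of chains and basis functions, with any number of states and any $K$, such that for all $x,y,r$,

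$$
P^\tau(x,y)\ge\frac{\pi(y)}2,\qquad \|\phi(x)\|\le1,\qquad \operatorname{Var}_\pi(\phi'r)\ge\frac{\|r\|^2}{\kappa}. \tag{2}
$$

Thus $\tau$ bounds the mixing time in separation distance, and $\kappa\ge1$.

Run an algorithm twice on the same trajectory, with the same $\mu_0$ and with initial weights that differ by $u$. At time $t$ the weights differ by $M_tu$, for a random matrix $M_t$ that does not depend on $g$. For discounted TD(0), the difference of the two runs obeys (1) with $g=0$, started at $(r_0,\mu_0)=(u,0)$. For average reward TD(0), it obeys the same recursion with $\alpha=1$ and $\eta=0$.

A deterministic step size sequence is *admissible* if it is nonnegative and nonincreasing, with $\gamma_0\le1$ and $\eta\gamma_0\le1$. Its *forgetting time* is the least integer $T$ (infinite if there is none) such that

$$E\|M_tu\|^2\le\tfrac12\|u\|^2$$

for all $t\ge T$, all $u$, all initial states, and all problems in $\mathcal M(\tau,\kappa)$. Let $T_{\rm disc}(\alpha,C)$ and $T_{\rm avg}$ be the smallest forgetting times that admissible sequences achieve for the two algorithms.

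The discount factor and the scale turn out to enter through a single number,

$$h=\max\{\eta,\sqrt{1-\alpha}\}.$$

**Theorem 1.** *Let $\tau\ge3200$, $\kappa\ge2^{19}$, and $0<1-\alpha\le1/\tau$.*

*(a) For every $C>0$,*
$$T_{\rm disc}(\alpha,C)\gtrsim\kappa\left(\min\{h^{-3},\tau^3\}+h\tau^2\right).$$

*(b) For every $C\ge1$,*
$$T_{\rm disc}(\alpha,C)\lesssim\kappa\left(h^{-3}+h\tau^2\right).$$

*(c) We have $\kappa\tau^3\lesssim T_{\rm avg}\lesssim\kappa^{3/2}\tau^3$.*

*In particular, $\inf_C T_{\rm disc}(\alpha,C)\asymp\kappa\tau^{3/2}$, and this order is attained at $\eta=\tau^{-1/2}$.*

Parts (a) and (b) match whenever $C\ge1$ and $h\ge1/\tau$. The numerical thresholds are needed only for the lower bounds and have not been optimized.

The following intuition may help. The sum of the temporal differences contains a telescoping part, so $\mu_t$ carries a component close to $\eta\gamma\,\phi_t'r_t$. This is the term discarded in the earlier comparison. Fed back into $d_t$, it damps errors as an extra discount of size $\eta\gamma$ would, and this damping keeps step sizes of order $\eta$ stable. The resulting rate is $\gamma\cdot\eta\gamma\asymp\eta^3$. The mechanism weakens once the memory $1/(\eta\gamma)$ of $\mu_t$ is shorter than $\tau$, which happens at $\eta\asymp\tau^{-1/2}$.

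## 3. Attainable transient behavior

Mixing enters the upper bounds only through the next lemma. Put $L=4\tau$. For a time $t_0$, let $I=\{t_0+1,\ldots,t_0+L\}$.

**Lemma 1.** *Assume (2). If the vector $u$ is a function of $x_0,\ldots,x_{t_0}$ and $Z$ is any random variable, then*

$$E\,\frac1L\sum_{t\in I}(\phi_t'u-Z)^2\ge\frac{E\|u\|^2}{32\kappa}.$$

**Proof:** The average on the left is at least the empirical variance, which equals $L^{-2}\sum_{i<j}(\phi_i'u-\phi_j'u)^2$ with $i,j\in I$. Keep only the $\tau^2$ pairs with $i-t_0\in(\tau,2\tau]$ and $j-t_0\in(3\tau,4\tau]$. The first inequality in (2) extends to all powers above $\tau$. Hence, given the past at time $t_0$, the law of $(x_i,x_j)$ dominates $\frac14\pi\otimes\pi$. Each retained squared difference therefore has conditional expectation at least $\|u\|^2/(2\kappa)$. □

### 3.1. Discounted TD(0)

We prove more than Theorem 1(b), by allowing rewards and an error in $\mu_0$. Fix any reference point $(r^\circ,\mu^\circ)$, and let

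$$\xi_t=g(x_t)-\mu^\circ+(\alpha\phi_{t+1}-\phi_t)'r^\circ$$

be its temporal difference. Choose $\delta$ and $\sigma$ so that $|E[\xi_t\mid x_t]|\le\delta$ and $\operatorname{Var}(\xi_t\mid x_t)\le\sigma^2$ at every state.

**Proposition 1.** *Assume (2), $0<\alpha\le1$, $\eta>0$, and $\eta\ge\epsilon$. Run (1) with a constant step size $\gamma>0$. Put $\beta=\eta\gamma$ and $\theta=\epsilon+\alpha\beta$, and suppose that*

$$\gamma\le\tfrac18,\qquad\beta\le\tfrac18,\qquad\gamma^2\le\tfrac18\theta. \tag{3}$$

*Define*

$$T_*=\kappa\Big(\frac1{\gamma\theta}+(\eta+\gamma)\tau^2\Big),\qquad N_t=\|r_t-r^\circ\|^2+\frac{\gamma}{\beta\theta}(\mu_t-\mu^\circ)^2 .$$

*Then, for an absolute constant $c>0$, every initial condition, and every $t$,*

$$EN_t\lesssim\exp(-ct/T_*)\,N_0+\gamma T_*\Big(\frac{\delta^2}{\theta}+\sigma^2\Big).$$

**Proof:** Subtract the reference point, so that $r_t$ and $\mu_t$ denote errors and $\xi_t$ replaces $g(x_t)$ in (1). Note that $\max\{\epsilon,\beta\}\le\theta\le\min\{1,2\eta\}$. Together with the arithmetic-geometric mean inequality, this gives

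$$T_*\ge2\tau,\qquad \theta T_*\ge2\kappa\eta\tau,\qquad 1/\beta\le 2T_*. \tag{4}$$

*Step 1: identities.* Define

$$v_t=\phi_t'r_t,\qquad y_t=\mu_t+\epsilon v_t,\qquad k_t=\phi_{t+1}'\phi_t,\qquad p_t=\alpha\gamma k_td_t-\xi_t .$$

Since $\phi_{t+1}'r_t=v_{t+1}-\gamma k_td_t$, the definition of $d_t$ reads

$$\alpha(v_{t+1}-v_t)=y_t+d_t+p_t.$$

Combining this with $y_{t+1}-y_t=\beta d_t+\epsilon(v_{t+1}-v_t)$, we obtain

$$\alpha y_{t+1}=y_t+\theta d_t+\epsilon p_t, \tag{5}$$

$$\theta(v_{t+1}-v_t)=y_{t+1}-y_t+\beta(y_t+p_t). \tag{6}$$

*Step 2: energy.* Let

$$W_t=\frac\theta\gamma\|r_t\|^2+\frac{1-\beta}{\beta}\mu_t^2-2\mu_tv_t-\epsilon v_t^2 .$$

We have $2|\mu_tv_t|+\epsilon v_t^2\le\mu_t^2/(2\beta)+3\theta\|r_t\|^2$. By (3),

$$\frac38\,\frac\theta\gamma N_t\le W_t\le\frac32\,\frac\theta\gamma N_t. \tag{7}$$

Because $\theta-\beta=\epsilon(1-\beta)$, we can write $\epsilon W_t=(\epsilon\theta/\gamma)\|r_t\|^2+(\theta/\beta)\mu_t^2-y_t^2$. Expanding the updates gives

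$$\epsilon(W_{t+1}-W_t)=(y_t+\theta d_t)^2-y_{t+1}^2-\epsilon\theta\,(1-\beta-\gamma\|\phi_t\|^2)\,d_t^2 .$$

Substitute $y_t+\theta d_t=\alpha y_{t+1}-\epsilon p_t$ from (5), and divide by $\epsilon$:

$$W_{t+1}-W_t=-(1+\alpha)y_{t+1}^2-2\alpha y_{t+1}p_t+\epsilon p_t^2-\theta(1-\beta-\gamma\|\phi_t\|^2)d_t^2. \tag{8}$$

The case $\epsilon=0$ follows by continuity. This identity holds on every sequence of states.

Write $\zeta_t=\xi_t-E[\xi_t\mid x_t]$ and $q_t=p_t+\zeta_t$. By (3),

$$q_t^2\le2\gamma^2d_t^2+2\delta^2\le\tfrac14\theta d_t^2+2\delta^2. \tag{9}$$

Using (5) once more,

$$
\begin{aligned}
-2\alpha y_{t+1}p_t+\epsilon p_t^2&=-2\alpha y_{t+1}q_t+\epsilon q_t^2+2y_t\zeta_t+2\theta d_t\zeta_t-\epsilon\zeta_t^2\\
&\le\alpha y_{t+1}^2+q_t^2+2y_t\zeta_t+\tfrac14\theta d_t^2+4\theta\zeta_t^2 .
\end{aligned}
$$

The term $y_t\zeta_t$ has mean zero, since $y_t$ is a function of $x_0,\ldots,x_t$. With $\nu=\delta^2+\theta\sigma^2$, Eqs. (8) and (9) yield

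$$EW_{t+1}-EW_t\le-\tfrac14E[y_{t+1}^2+\theta d_t^2]+4\nu. \tag{10}$$

*Step 3: the energy lost in a window controls the energy that remains.* Fix $t_0$, and let

$$D=E\sum_{t=t_0}^{t_0+L-1}(y_{t+1}^2+\theta d_t^2).$$

For $t\in I$, the Cauchy–Schwarz inequality gives

$$E\|r_t-r_{t_0}\|^2\le\gamma^2LD/\theta. \tag{11}$$

Put $Z=v_{t_0+1}-y_{t_0+1}/\theta$. Summing (6), we find for $t\in I$ that

$$\phi_t'r_{t_0}-Z=\frac{y_t}\theta+\frac\beta\theta\sum_{j=t_0+1}^{t-1}(y_j+q_j-\zeta_j)-\phi_t'(r_t-r_{t_0}).$$

By (9), the sum of the $y_j+q_j$ has second moment at most $2LD+4L^2\delta^2$. The $\zeta_j$ are martingale differences, so their sum has second moment at most $L\sigma^2$. Apply Lemma 1 with $u=r_{t_0}$, and use (11), the bound $(\beta/\theta)^2\le\beta/\theta$, and then (4):

$$\frac\theta\gamma E\|r_{t_0}\|^2\lesssim\kappa\Big(\frac D{L\gamma\theta}+(\eta+\gamma)LD+\eta L^2\delta^2+\eta L\sigma^2\Big)\lesssim T_*\Big(\frac DL+\nu\Big).$$

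By (11), the same bound holds with $r_t$ in place of $r_{t_0}$, for every $t\in I$.

Next, $\epsilon\le\eta$ and $\epsilon\le\theta$ imply

$$\frac{\mu_t^2}\beta\le\frac{2y_t^2}\beta+\frac{2\epsilon^2}\beta\|r_t\|^2\le\frac{2y_t^2}\beta+\frac{2\theta}\gamma\|r_t\|^2 .$$

It follows from (4) and (7) that $L^{-1}\sum_{t\in I}EW_t\lesssim T_*(D/L+\nu)$. By (10), $EW_{t_0+L}\le EW_t+4L\nu$ for $t\in I$. Therefore

$$EW_{t_0+L}\lesssim T_*(D/L+\nu).$$

*Step 4: contraction.* Summing (10) gives $D\le4(EW_{t_0}-EW_{t_0+L})+16L\nu$. Thus, for an absolute constant $c_1$ and $\Lambda=c_1T_*/L$,

$$EW_{t_0+L}\le\frac{\Lambda}{1+\Lambda}EW_{t_0}+\frac{c_1T_*\nu}{1+\Lambda}.$$

Iterate this over multiples of $L$, and use (10) at intermediate times. Since $L(1+\Lambda)\lesssim T_*$, we obtain $EW_t\lesssim\exp(-ct/T_*)W_0+T_*\nu$. The result now follows from (7). □

**Proof of Theorem 1(b):** The condition $C\ge1$ means $\eta\ge\epsilon$. Take $\gamma=\frac18\min\{h,1/h\}$. The first two conditions in (3) are immediate. For the third, $\gamma^2\le\beta/8$ if $h=\eta$, and $\gamma^2\le\epsilon/64$ otherwise.

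If $h\le1$, then $1/(\gamma\theta)\le1/(8\gamma^3)=64h^{-3}$. If $h>1$, then $\beta=1/8$ and $1/(\gamma\theta)\le64h$. In both cases $T_*\lesssim\kappa(h^{-3}+h\tau^2)$. Apply Proposition 1 with $g=0$, $\mu_0=0$, and the reference point at the origin. □

At the best scale, Proposition 1 also bounds the error in the average reward problem itself. Let $\mu^*=\pi'g$, and let $J^*$ be a differential value function, so that $J^*=g-\mu^*+PJ^*$.

**Corollary 1.** *Assume (2) and $0<1-\alpha\le1/\tau$, and suppose that $J^*=\phi'r^*$ up to an additive constant. Let $\sigma^2=\max_x\operatorname{Var}(J^*(x_{t+1})\mid x_t=x)$. With $\eta=\tau^{-1/2}$ and $\gamma=\eta/8$,*

$$
\begin{aligned}
E\|r_t-r^*\|^2\lesssim{}&\exp\Big(-\frac{ct}{\kappa\tau^{3/2}}\Big)\Big(\|r_0-r^*\|^2+\tau^{3/2}(\mu_0-\mu^*)^2\Big)\\
&+\kappa\tau\sigma^2+\kappa\tau^2(1-\alpha)^2\|r^*\|^2 .
\end{aligned}
$$

**Proof:** Use the reference point $(r^*,\mu^*)$, for which we may take $\delta=\epsilon\|r^*\|$. Here $\theta\ge\beta=1/(8\tau)$ and $T_*\asymp\kappa\tau^{3/2}$. □

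### 3.2. Average reward TD(0)

Without the feedback through $\mu_t$, the analogous energy can increase, and our argument needs a much smaller step size. The next result gives the upper bound in Theorem 1(c).

**Proposition 2.** *Assume (2). Average reward TD(0) with the constant step size $\gamma=1/(65L\sqrt\kappa)$ satisfies, for an absolute constant $c>0$,*

$$E\|M_tu\|^2\lesssim\exp\big(-ct/(\kappa^{3/2}\tau^3)\big)\|u\|^2 .$$

**Proof:** Let $r_t=M_tu$ and $d_t=(\phi_{t+1}-\phi_t)'r_t$, with $v_t$ and $k_t$ as before. Now $v_{t+1}-v_t=(1+\gamma k_t)d_t$. The quantity $W_t=\|r_t\|^2/\gamma-v_t^2$ lies between $(1-\gamma)\|r_t\|^2/\gamma$ and $\|r_t\|^2/\gamma$, and

$$W_{t+1}-W_t=-2\gamma k_tv_td_t-\big((1+\gamma k_t)^2-\gamma\|\phi_t\|^2\big)d_t^2\le-\tfrac14d_t^2+4\gamma^2\|r_t\|^2 .$$

Let $D=E\sum_{j=t_0}^{t_0+L-1}d_j^2$. For $t\in I$ we have $|\phi_t'r_{t_0}-v_{t_0}|\le(1+2\gamma)\sum_j|d_j|$. Lemma 1 gives $E\|r_{t_0}\|^2\le64\kappa LD$, and hence $E\|r_t\|^2\le130\kappa LD$ throughout the window. Consequently,

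$$EW_{t_0+L}-EW_{t_0}\le-\tfrac14D+520\gamma^2\kappa L^2D\le-\tfrac18D\le-\frac{\gamma}{512\kappa L}EW_{t_0}.$$

Within a window, $\|r_t\|$ grows by a factor of at most $(1+2\gamma)^L\le2$. The result follows because $\kappa L^2/\gamma\asymp\kappa^{3/2}\tau^3$. □

## 4. Limits on transient behavior

### 4.1. A family of examples

Let $m\ge 2$ be even, and put $n=4m+1$. The states are $*,0,1,\ldots,4m-1$. From $*$ the chain moves to $0$ with probability $1/n$, and otherwise stays. It then follows the path $0,1,\ldots,4m-1,*$ deterministically. We call the $4m$ consecutive times spent at $0,\ldots,4m-1$ an *excursion*. The invariant distribution is $\pi(*)=n/(8m+1)$ and $\pi(j)=1/(8m+1)$.

From any state, the chain reaches $*$ within $n-1$ steps. It can then either wait until time $2n$, or leave at the moment that puts it in a prescribed state at time $2n$. Since $(1-1/n)^{2n}\ge1/16$, we get $P^{2n}(x,y)\ge\pi(y)/16$. As $(15/16)^{11}<1/2$, it follows that $P^{22n}(x,y)\ge\pi(y)/2$. So the mixing condition in (2) holds whenever $m\le\tau/100$.

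Let $b=1/16$ and $0<a\le2^{-8}$. We use two basis functions, both zero at $*$. The first is a triangular wave,

$$f(j)=\frac am\times\begin{cases}j,&0\le j\le m,\\2m-j,&m\le j\le3m,\\j-4m,&3m\le j<4m.\end{cases}$$

The second alternates in sign exactly where $|f|$ is increasing:

$$s(j)=\begin{cases}b(-1)^j,&j\in[0,m)\cup[2m,3m),\\0,&\text{otherwise.}\end{cases}$$

Both have mean zero. They are orthogonal, because a shift by $2m$ negates $f$ and preserves $s$. Their variances are

$$\frac{2a^2(2m^3+m)}{3m^2(8m+1)}\quad\text{and}\quad\frac{2mb^2}{8m+1},$$

and each is at least $a^2/7$. Hence, for $m\le\tau/100$, both $\phi=f$ and $\phi=(f,s)'$ give problems in $\mathcal M(\tau,7/a^2)$.

In the next two subsections, $x_0=*$, and we follow recursion (1) with $g=0$. We write $\rho_t$ and $w_t$ for the weights of $f$ and $s$, and $f_t=f(x_t)$, $s_t=s(x_t)$. The initial values are $\rho_0=1$ and $w_0=\mu_0=0$. If $\rho_t\ge3/4$ on every trajectory, the forgetting time exceeds $t$.

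### 4.2. Large scales

When $\eta$ is large, $\mu_t$ absorbs the temporal differences before the other weights can respond.

**Proposition 3.** *Let $\phi=f$, $\eta>0$, and $0\le\epsilon\le1/m$. For any step sizes with $0\le\gamma_t\le\min\{1,1/\eta\}$, and on every trajectory,*

$$\rho_t\ge\frac34\qquad\text{for all } t\le\frac{\max\{\eta m^2,m\}}{24a^2}.$$

**Proof:** Suppose that $|\rho_j|\le3/2$ for $j<t$. We have $|\alpha f_{j+1}-f_j|\le2a/m$, and $\mu_{j+1}$ is a convex combination of $\mu_j$ and $(\alpha f_{j+1}-f_j)\rho_j$. Thus $|\mu_j|\le3a/m$ for $j\le t$. Summation by parts gives

$$\rho_t-1=\frac1\eta\sum_{j<t}f_j(\mu_{j+1}-\mu_j)=\frac1\eta\Big(f_t\mu_t-\sum_{j<t}(f_{j+1}-f_j)\mu_{j+1}\Big).$$

Since $|f_t|\le at/m$, we get $|\rho_t-1|\le6a^2t/(\eta m^2)$. Also $|d_j|\le6a/m$ for $j<t$, so $|\rho_t-1|\le6a^2t/m$. In the stated range, one of these two bounds is at most $1/4$, and induction completes the proof. □

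### 4.3. Small scales and average reward TD(0)

The alternating function amplifies the temporal differences while $|f|$ is increasing. Over an excursion, this raises $\rho$ by a relative amount of order $a^2\gamma^2$, whereas the usual drift lowers it by order $a^2\gamma/m$. The best possible balance is a decrease of order $a^2/m^2$ per excursion. We now prove this for all nonincreasing step sizes bounded by 1.

**Proposition 4.** *Let $\phi=(f,s)'$, $m\ge32$, $0\le\eta\le2^{-16}/m$, and $0\le\epsilon\le1/m^2$. For any step sizes with $1\ge\gamma_0\ge\gamma_1\ge\cdots\ge0$, and on every trajectory,*

$$\rho_t\ge\frac34\qquad\text{for all } t\le2^{-18}\,\frac{m^3}{a^2}.$$

**Proof:** We use the following fact twice. If $X_0\le A$ and $X_{i+1}\le(1-c_i)X_i+c_iA+B_i$, with $c_i\in[0,1]$ and $B_i\ge0$, then

$$X_j\le A+\sum_{i<j}B_i. \tag{12}$$

Let $R_t=\max_{j\le t}|\rho_j|$. Fix $t$, and put $R=R_t$ and $\ell=aR/m$.

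*Step 1: the other weights stay small.* We claim that, for all $j\le t$,

$$|w_j|\le\ell,\qquad|\mu_j|\le\ell/8. \tag{13}$$

This holds at $j=0$. Assume that it holds at all times $i<j$, and put $u_i=(\alpha f_{i+1}-f_i)\rho_i-\mu_i$. Then

$$|u_i|\le\tfrac54\ell,\qquad|d_i|=|u_i+(\alpha s_{i+1}-s_i)w_i|\le2\ell. \tag{14}$$

The weight $w$ changes only when $s_i\ne0$. At such times,

$$w_{i+1}=(1-\gamma_i\omega_i)w_i+\gamma_is_iu_i,\qquad\omega_i=s_i(s_i-\alpha s_{i+1})\in[b^2,2b^2].$$

These times come in consecutive pairs $i,i+1$ with $s_i=b$ and $s_{i+1}=-b$. Consider a pair with $i+2\le j$. The two increments of $f$ are equal, so

$$|u_{i+1}-u_i|\le(4a^2/m+\epsilon+2\eta)\,\ell\le b^2\ell .$$

Composing the two updates gives

$$
\begin{aligned}
w_{i+2}={}&(1-\gamma_{i+1}\omega_{i+1})(1-\gamma_i\omega_i)w_i\\
&+b\big[(\gamma_i-\gamma_{i+1})u_i-\gamma_i\gamma_{i+1}\omega_{i+1}u_i-\gamma_{i+1}(u_{i+1}-u_i)\big].
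\end{aligned}
$$

Therefore

$$|w_{i+2}|\le(1-\gamma_ib^2)|w_i|+\gamma_ib^2\cdot5b\ell+2b\ell(\gamma_i-\gamma_{i+1}).$$

By (12), $|w|\le7b\ell$ after each completed pair, and so $|w|\le9b\ell$ in the middle of a pair. Hence $|w_j|\le\ell$.

To bound $\mu_j$, let $v_i=f_i\rho_i+s_iw_i$, $k_i=\phi_{i+1}'\phi_i$, and $\beta_i=\eta\gamma_i$. We have $|v_i|\le2m\ell$ for $i\le j$, and $|k_i|\le2b^2$. Also,

$$d_i=-\mu_i+\alpha v_{i+1}-v_i-\alpha\gamma_ik_id_i.$$

The variable $\bar\mu_i=\mu_i-\beta_iv_i$ starts at zero and satisfies

$$\bar\mu_{i+1}=(1-\beta_i)\bar\mu_i-\beta_i(\beta_iv_i+\epsilon v_{i+1}+\alpha\gamma_ik_id_i)+(\beta_i-\beta_{i+1})v_{i+1}.$$

Apply (12) to $|\bar\mu_i|$ and add $\beta_j|v_j|$. This gives

$$|\mu_j|\le(6\eta m+2/m+4b^2)\,\ell\le\ell/8.$$

Thus (13) holds through time $t$, and so does (14).

*Step 2: one excursion.* Consider an excursion whose times all precede $t$, and during which $\rho_i\ge3R/4$. Sums in this step run over its $4m$ times. Let $\bar\gamma$ and $\underline\gamma$ be its first and last step sizes. Let $F_i$ be the sum of $f$ over the times of the excursion before $i$, so that $|F_i|\le am$. The sequences $f_i^2$, $f_is_i$, and $F_i$ all vanish at the start of the excursion and on the return to $*$.

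Expand $\sum_if_id_i$ using $f_i=F_{i+1}-F_i$ in the term that contains $\mu_i$, together with

$$
\begin{aligned}
f_i(f_{i+1}-f_i)&=\tfrac12(f_{i+1}^2-f_i^2)-\tfrac12(f_{i+1}-f_i)^2,\\
f_i(s_{i+1}-s_i)&=(f_{i+1}s_{i+1}-f_is_i)-s_{i+1}(f_{i+1}-f_i).
\end{aligned}
$$

Summing the three exact differences by parts, against $\mu_i$, $\rho_i$, and $w_i$ respectively, we obtain

$$\sum_if_id_i=\sum_i\gamma_id_i\Big(-f_{i+1}s_{i+1}s_i-\tfrac12f_{i+1}^2f_i+\eta F_{i+1}\Big)+\mathrm{Err}, \tag{15}$$

where

$$\mathrm{Err}=-\sum_i\Big[\tfrac12(f_{i+1}-f_i)^2\rho_i+s_{i+1}(f_{i+1}-f_i)w_i+\epsilon f_i(f_{i+1}\rho_i+s_{i+1}w_i)\Big].$$

By (13), $|\mathrm{Err}|\le(2+4b+8)a\ell\le11a\ell$.

Suppose that $s_i\ne0$. Then $(f_{i+1}-f_i)\rho_i$ has the sign of $f_{i+1}$ and magnitude at least $3\ell/4$. The remaining terms of $d_i$ total at most $\ell/m+\ell/8+\ell/8$ in magnitude. So $d_if_{i+1}\ge\ell|f_{i+1}|/4$.

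The product $-s_is_{i+1}$ equals $b^2$ when $x_i\in[0,m-1)\cup[2m,3m-1)$, and is zero otherwise. The first term in the parentheses of (15) therefore contributes at least

$$\underline\gamma\,b^2\,\frac\ell4\,a(m-1)\ge\frac{\underline\gamma\,b^2ma\ell}8 .$$

By (14), the other two contribute at most $\bar\gamma\,ma\ell(4a^2+8\eta m)\le\bar\gamma\,b^2ma\ell/16$ in magnitude.

The change in $\rho$ over the excursion is $\sum_i\gamma_if_id_i$, which differs from $\underline\gamma\sum_if_id_i$ by at most $8ma\ell(\bar\gamma-\underline\gamma)$. Hence

$$
\begin{aligned}
\sum_i\gamma_if_id_i&\ge a\ell\Big(\frac{b^2m}{16}\underline\gamma^2-11\underline\gamma-9m(\bar\gamma-\underline\gamma)\Big)\\
&\ge-a^2R\Big(\frac{484}{b^2m^2}+9(\bar\gamma-\underline\gamma)\Big),
\end{aligned}\tag{16}
$$

where the last step minimizes the quadratic.

*Step 3: many excursions.* Let $t$ be the first time at which $\rho_t<3R_t/4$. If there is no such time we are done, since $R_t\ge1$. We have $\rho_{t-1}>0$ and $|\rho_t-\rho_{t-1}|\le2a\ell<R$, so $|\rho_t|<R$. Thus $\rho_{t_0}=R$ for some $t_0<t$, and $\rho_i\ge3R/4$ for $t_0\le i<t$.

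The weight $\rho$ does not change at $*$. The interval $[t_0,t)$ meets at most two incomplete excursions, and by (14) each changes $\rho$ by at most $8a^2R$. It contains at most $t/(4m)$ complete excursions, to which (16) applies. Their values of $\bar\gamma-\underline\gamma$ sum to at most 1. Therefore

$$\frac R4<\rho_{t_0}-\rho_t\le a^2R\Big(25+\frac{121\,t}{b^2m^3}\Big).$$

Since $25a^2\le1/8$, we conclude that $t>b^2m^3/(968a^2)>2^{-18}m^3/a^2$. □

**Proof of the lower bounds in Theorem 1:** Take $a=\sqrt{7/\kappa}\le2^{-8}$. First let $m$ be the largest even integer not exceeding $\tau/100$. Proposition 4 with $\epsilon=\eta=0$ gives $T_{\rm avg}\gtrsim\kappa\tau^3$, which completes part (c). Proposition 3 gives

$$T_{\rm disc}(\alpha,C)\gtrsim\kappa(\eta\tau^2+\tau). \tag{17}$$

Next let $H=\min\{2^{-16}/h,\ \tau/100\}$. If $H\ge32$, apply Proposition 4 with $m$ the largest even integer not exceeding $H$. This gives

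$$T_{\rm disc}(\alpha,C)\gtrsim\kappa\min\{h^{-3},\tau^3\}. \tag{18}$$

If $H<32$, then $h^{-3}$ is bounded by an absolute constant, and (18) follows from (17).

It remains to obtain the term $\kappa h\tau^2$. If $h=\eta$, it is in (17). Otherwise $h=\sqrt\epsilon\le\tau^{-1/2}$, so $h\tau^2\le\min\{h^{-3},\tau^3\}$ and (18) suffices. This proves part (a).

Finally, $\min\{h^{-3},\tau^3\}+h\tau^2\ge\tau^{3/2}$ for every $h$. The choice $\eta=\tau^{-1/2}$ has $C\ge1$ and $h=\eta$, so by part (b) it attains this order. □

### 4.4. Consequences for the estimation error

The lower bounds hold for every reward function. They exhibit two runs whose weights on $f$ stay at least $3/4$ apart, so one of the runs is at least $3/8$ away from any proposed target. The difference has a fixed sign, and so the same is true of every convex average of the iterates up to that time.

Proposition 4 also covers $\eta=0$ with $1-\alpha\le\tau^{-2}$, which is discounted TD(0) with the simple reward centering of Naik et al. (2024). Their two forms of centering thus have different worst-case speeds even in on-policy evaluation.

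For a concrete comparison, take $m\asymp\tau$, $\kappa=7/a^2$, $\phi=(f,s)'$, and $g=f-Pf$. Then $J^*=f$, and $\sigma=0$ because $x_t$ determines $f(x_{t+1})$. By Corollary 1, discounted TD(0) approaches the correct weights with time constant $O(\kappa\tau^{3/2})$, up to an error that vanishes as $\alpha\uparrow1$. Average reward TD(0) needs at least order $\kappa\tau^3$ transitions before it can be accurate from both starting points.

Theorem 1 shows that $C=1$ and $1-\alpha=1/\tau$ also give forgetting time of order $\kappa\tau^{3/2}$. Lowering $\alpha$, however, moves the TD fixed point. With the same reward and $\phi=f$, let

$$\Delta=\tfrac12E_\pi(f_{t+1}-f_t)^2\le \frac{a^2}{4m^2}.$$

The fixed point equation $E_\pi[f_td_t]=0$ gives $f$ the weight

$$\frac{\Delta}{\alpha\Delta+(1-\alpha)\operatorname{Var}_\pi f}\le\frac7{4(1-\alpha)m^2}.$$

At $1-\alpha=1/\tau$ this is $O(1/\tau)$, while the correct weight is 1. Scaling the constant provides the same damping with $\alpha$ arbitrarily close to 1.

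## 5. Conclusion

For fixed, sufficiently large $\kappa$ and admissible step sizes, scaling the constant basis function reduces the worst-case forgetting time of discounted TD(0) to the order of the square root of that of average reward TD(0), and no scale reduces it further. The best order is attained with $C$ smaller than the matching value by a factor $\tau^{1/4}$. This is consistent with Tsitsiklis and Van Roy (2002), because the effect disappears when the step size tends to zero on a fixed problem.

The results concern transients. With noisy transitions or inexact basis functions, the constant step size leaves a residual error, bounded in Proposition 1, and we claim no gain in asymptotic statistical efficiency. The lower bound over scales is minimax, so a scale tuned to an individual problem may do better. We have not closed the factor $\sqrt\kappa$ in Theorem 1(c), or matched the lower bound when $h<1/\tau$ or $C<1$. Nonmonotone step sizes and eligibility traces remain to be examined.
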